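# A Square-Root Transition in Gaussian Independence Testing with Bounded Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Blom et al. (2018) correct a Gaussian conditional independence test by letting each measurement error variance range up to a known bound. Their test answers 'dependent', 'independent' or 'unknown'. We study how many samples any method needs to reach the two definite answers. Let $k$ be the number of conditioning variables and $\lambda\le1/2$ the strong faithfulness margin, imposed on the tested relation only. Suppose that the error bounds are at most a fraction $\tau\le1/2$ of the variance in every direction, and put $N_0=k+\lambda^{-2}$. Detecting independence, with a factor 8 of slack, takes order $N_0+k\lambda^{-2}(\tau^2/\log k+\tau^4)$ samples. Detecting dependence takes order $N_0+k\tau^2/(\lambda^2\log k)$ samples when $\tau\le\sqrt\lambda/4$, but order $N_0+k\tau^2/\lambda^2$ once $\tau$ exceeds a constant multiple of $\sqrt\lambda$. The original rule attains the last rate, so it can be improved by a factor of order $\log k$ at most. At the same transition, detecting dependence from the exact covariance matrix changes from polynomial-time solvable to NP-hard.

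## 1 INTRODUCTION

Constraint-based causal discovery reads a graph off conditional independences (Spirtes et al., 2000), and noisy measurements can hide these independences. Suppose that two proteins $X$ and $Y$ are regulated by $Z_1,\dots,Z_k$ and have no other connection. Conditioning on noisy readings of the regulators removes only part of their influence, so $X$ and $Y$ may remain correlated.

Blom et al. (2018) obtain upper bounds on the error variances from tetrad constraints. They then compute the range of partial correlations compatible with these bounds, and give a definite answer only if the whole range supports it. They treat one conditioning variable and observe that the rule extends to larger conditioning sets.

In this work we determine the cost of that extension and how far it can be reduced. Without measurement error the required sample size has order $N_0=k+\lambda^{-2}$. With error bounds of a fixed relative size, every method needs order $k\lambda^{-2}$. In the Gaussian setting of Section 2, the full dependence on the relative size $\tau$ is as follows, where $c_0$ is a universal constant.

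| Task | Range | Optimal order of the sample size |
|---|---|---|
| Independence, with slack 8 | all $\tau,\lambda\le1/2$ | $N_0+k\lambda^{-2}(\tau^2/\log k+\tau^4)$ |
| Dependence | $\lambda\ge16\tau^2$ | $N_0+k\lambda^{-2}\tau^2/\log k$ |
| Dependence | $\lambda\le c_0\tau^2$ | $N_0+k\lambda^{-2}\tau^2$ |

To first order in $\tau$, the errors act separately and their worst effect is an $\ell_1$-type sum, which can be estimated with a logarithmic gain. To second order they interact. We show that the interaction can encode the maximum cut of a hidden graph, which removes the gain.

Population bounds for regression with unknown error variances were developed by Klepper and Leamer (1984) and Bekker et al. (1987). The closest recent work is that of Sajadi (2026), who constructs consistent, asymptotically valid tests under a matrix bound on the signal-to-noise ratio. We are not aware of earlier sample size lower bounds for the problem of Blom et al. The logarithmic gain for $\ell_1$ functionals comes from Lepski et al. (1999) and Cai and Low (2011), and Kania et al. (2025) study the related testing problem. Section 4 adapts the approximation and two-prior methods of this literature. The $\tau^4$ term and the loss of the gain at $\tau\asymp\sqrt\lambda$ require different constructions, given in Sections 5 and 6.

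## 2 PRELIMINARIES

Throughout, $k\ge2$ and $\tau,\lambda\in(0,1/2]$. The letters $c,C$ denote positive universal constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Norms are Euclidean or spectral, and $z_\pm=\max(\pm z,0)$.

The centered Gaussian variables $(X,Y,Z_1,\dots,Z_k)$ are measured with independent additive Gaussian errors. The vector $m$ of error variances is unknown and satisfies $0\le m\le u$ componentwise, where $u$ is known. We observe $n$ independent copies of the measurements $(\tilde X,\tilde Y,\tilde Z)\sim\mathcal N(0,\tilde\Sigma)$.

**Assumption 1 (Noise level).** *The matrix $\tilde\Sigma$ is positive definite and $\operatorname{diag}(u)\preceq\tau\tilde\Sigma$.*

**Error propagation.** Let $\rho(m)$ be the partial correlation of $X$ and $Y$ given $Z$, computed from $\tilde\Sigma-\operatorname{diag}(m)$. Put
$$\rho^{\min}=\min_{0\le m\le u}|\rho(m)|,\qquad \rho^{\max}=\max_{0\le m\le u}|\rho(m)|.$$
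Strong faithfulness of the tested relation means that the true $|\rho(m)|$ is zero or at least $\lambda$. We do not restrict other relations. Blom et al. answer 'dependent' if $\rho^{\min}>\lambda$, 'independent' if $\rho^{\max}<\lambda$, and 'unknown' otherwise. The *plug-in rule* does this with the sample covariance matrix $\hat\Sigma$ and a threshold in $(0,\lambda]$.

**Sample sizes.** The measurements are compatible with latent independence exactly when $\rho^{\min}=0$. They are compatible with a latent dependence of strength at least $\lambda$ exactly when $\rho^{\max}\ge\lambda$. This gives two testing problems:
$$\begin{aligned}
\text{dependence:}&\quad \rho^{\min}=0\ \text{ against }\ \rho^{\min}\ge\lambda,\\
\text{independence:}&\quad \rho^{\max}\ge\lambda\ \text{ against }\ \rho^{\max}\le\lambda/8.
\end{aligned}$$
The second needs some slack, since otherwise its hypotheses would touch. Let $N_{\rm dep}$ and $N_{\rm ind}$ be the least $n$ such that, for every $u$, some randomized test for the respective problem has both error probabilities at most $0.1$ for all $\tilde\Sigma$ satisfying Assumption 1.

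**Lower bounds.** No such test exists if two priors each give probability at least $0.9$ to their own hypothesis, while the induced laws of the data have total variation distance at most $1/2$. We use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the standard bound
$$\mathbb E\,e^{sp\eta^2}\le(1-2s)^{-1/2},\qquad 0\le s<1/2,\tag{1}$$
for the mean $\eta$ of $p$ independent uniform signs.

## 3 ERROR PROPAGATION FROM A SAMPLE

In this section we give a formula for $\rho(m)$ and use it to analyze the plug-in rule.

Let $\Gamma=\operatorname{Cov}(\tilde Z)$. Regress $\tilde X$ and $\tilde Y$ on $\tilde Z$, obtaining coefficients $\alpha,\beta$, residual variances $v_X,v_Y$ and residual correlation $\tilde\rho$. Let $U$ be the diagonal matrix of the bounds $u_1,\dots,u_k$ for $Z$, and define
$$a=U^{1/2}\alpha/\sqrt{v_X},\qquad b=U^{1/2}\beta/\sqrt{v_Y},\qquad K=U^{1/2}\Gamma^{-1}U^{1/2}.$$
For $x\in[0,1]^k$ and $D=\operatorname{diag}(x)$, put
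$$r(x)=\tilde\rho-a^\top D(I-KD)^{-1}b.$$

**Lemma 1.** *Let Assumption 1 hold, with any $\tau<1$. Then $\|a\|^2$, $\|b\|^2$, $\|K\|$, $u_X/v_X$ and $u_Y/v_Y$ are at most $\tau$. If $m_i=x_iu_i$ for $i=1,\dots,k$, then $\rho(m)=r(x)/\sqrt{g_Xg_Y}$, where*
$$g_X=1-m_X/v_X-a^\top D(I-KD)^{-1}a\in[1-\tau,1],$$
*and likewise for $g_Y$.*

*Proof.* Applying Assumption 1 to the vector $(1,0,-\alpha)$ gives $u_X+\alpha^\top U\alpha\le\tau v_X$. The case of $Y$ is the same, and $U\preceq\tau\Gamma$ gives $\|K\|\le\tau$.

With $M=UD$, the latent conditional covariance is $\tilde\Sigma_{XY}-\alpha^\top\Gamma(\Gamma-M)^{-1}\Gamma\beta$. The Neumann series gives
$$\Gamma(\Gamma-M)^{-1}\Gamma-\Gamma=M(I-\Gamma^{-1}M)^{-1}=U^{1/2}D(I-KD)^{-1}U^{1/2}.$$
Hence this covariance is $r(x)\sqrt{v_Xv_Y}$, and the latent conditional variances are $g_Xv_X$ and $g_Yv_Y$. Their bounds follow from $(1-\tau)\tilde\Sigma\preceq\tilde\Sigma-\operatorname{diag}(m)\preceq\tilde\Sigma$ and the monotonicity of Schur complements. ∎

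For $\tau\le1/2$ we therefore have $|r(x)|\le|\rho(m)|\le2|r(x)|$, and
$$r(x)=\tilde\rho-\sum_ix_ia_ib_i-R(x),\qquad R(x)=a^\top DKD(I-KD)^{-1}b,\qquad |R(x)|\le2\tau^2.\tag{2}$$

Hats denote the same quantities computed from $\hat\Sigma$.

**Lemma 2.** *If $n\ge Ck$, then with probability at least $0.99$ we have $\frac23\tilde\Sigma\preceq\hat\Sigma\preceq\frac32\tilde\Sigma$ and*
$$|\hat\rho-\tilde\rho|\le\frac C{\sqrt n},\qquad \|\hat a-a\|,\|\hat b-b\|\le C\sqrt{\frac{\tau k}n},\qquad \|\hat K-K\|\le C\tau\sqrt{\frac kn}.\tag{3}$$

*Proof.* See Supplement A. ∎

Consider two tuples $(\tilde\rho,a,b,K)$ and $(\tilde\rho',a',b',K')$ whose distances are at most twice those in (3). Suppose that both satisfy $\|a\|^2,\|b\|^2,\|K\|\le3\tau/2$. Replacing one factor at a time, and using $\|(I-KD)^{-1}\|\le4$, gives
$$\sum_i|a_ib_i-a_i'b_i'|\le C\tau\sqrt{k/n},\qquad \sup_x|R(x)-R'(x)|\le C\tau^2\sqrt{k/n}.\tag{4}$$

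### 3.1 A FAMILY OF EXAMPLES

Put $t=\tau/20$ and $\omega=t/(1-t)$, so that $\omega\asymp\tau$ and $\omega\le1/39$. A model is *standard* if
$$u=(0,0,t,\dots,t),\quad v_X=v_Y=1,\quad |\tilde\rho|\le\tfrac12,\quad \|\alpha\|,\|\beta\|\le2,\quad \tfrac12I\preceq\Gamma\preceq2I.$$
We write $B=\Gamma^{-1}-I$.

**Lemma 3.** *A standard model satisfies Assumption 1. The range of $r$ equals the range of*
$$\tilde\rho-\omega\,\alpha^\top D\beta-\omega^2\alpha^\top DBD\beta-E(y)\tag{5}$$
*over $y\in[0,1]^k$, where $D=\operatorname{diag}(y)$ and $|E(y)|\le5\omega^3\|B\|^2$.*

*Proof.* Let $V$ be the $2\times2$ residual covariance matrix. The $Z$-block of $\tilde\Sigma^{-1}$ is $\Gamma^{-1}+(\alpha,\beta)V^{-1}(\alpha,\beta)^\top$. Its norm is at most $18<\tau/t$, which gives Assumption 1.

As $M$ ranges over its box, $M(I-M)^{-1}$ ranges over the matrices $\omega D$. Moreover,
$$M(I-\Gamma^{-1}M)^{-1}=\omega D(I-\omega BD)^{-1}.$$
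Expanding the inverse gives (5). ∎

### 3.2 THE PLUG-IN RULE

**Proposition 1.** *If $n\ge C(N_0+k\tau^2/\lambda^2)$, the plug-in rule with threshold $\lambda/2$ solves both testing problems. If $CN_0\le n\le ck\tau^2/\lambda^2$, there are a model with $\rho^{\max}=0$ and a model with $\rho^{\min}\ge\lambda$ on which the plug-in rule answers 'unknown' with probability at least $0.9$.*

*Proof.* On the event of Lemma 2, the matrix $\hat\Sigma$ has noise level at most $3\tau/2$. The argument for (4) also bounds the errors in $g_X$ and $g_Y$ by $C\tau\sqrt{k/n}$. Lemma 1 then gives
$$\sup_m|\hat\rho(m)-\rho(m)|\le C\big(n^{-1/2}+\tau\sqrt{k/n}\big),$$
which proves the first claim. The second is proved in Supplement A. ∎

## 4 BIAS CORRECTION

The plug-in rule optimizes over $k$ error variances, and so it fits the sampling noise in $k$ coefficients. In this section we reduce the resulting bias in the first-order term of (2). For a fixed $w\in\mathbb R^k$, put
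$$T_\pm(w)=\sum_i(a_ib_i-w_i)_\pm.$$

**Lemma 4.** *If $n\ge Ck$, there are randomized estimators of $T_+(w)$ and $T_-(w)$ that, with probability at least $0.95$, both have error at most $C\tau\sqrt{k/(n\log k)}$.*

*Proof.* We smooth each summand at a scale $\sqrt{\log k}$ times finer than the noise, and estimate the smoothed function without bias. The details are in Supplement B. ∎

For lower bounds we replace the sample by a noisy observation of $\alpha$.

**Lemma 5.** *Fix $\Gamma,\beta,\tilde\rho$ as in a standard model, with $v_X=v_Y=1$, and let $n\ge k$. For every $\alpha$, a sample of size $n$ can be simulated to total variation error $0.01$ from one observation $z\sim\mathcal N(\alpha,(c/n)I)$, without knowing $\alpha$.*

*Proof.* Draw the $n\times k$ design matrix $\mathbf Z$ and an independent $\mathbf e\sim\mathcal N(0,I_n)$, and put $\mathbf Y=\mathbf Z\beta+\mathbf e$. With probability at least $0.99$ we have $\|\mathbf Z\|^2\le Cn$. On this event, for small enough $c$, we may set
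$$\mathbf X=\mathbf Zz+\tilde\rho\,\mathbf e+\mathcal N\big(0,(1-\tilde\rho^2)I-(c/n)\mathbf Z\mathbf Z^\top\big).$$
Given $\mathbf Z$ and $\mathbf e$, this has the required law $\mathcal N(\mathbf Z\alpha+\tilde\rho\,\mathbf e,(1-\tilde\rho^2)I)$. ∎

**Proposition 2.** *Both $N_{\rm dep}$ and $N_{\rm ind}$ are at least $c\big(N_0+k\tau^2/(\lambda^2\log k)\big)$.*

*Proof.* See Supplement C. ∎

## 5 DETECTING INDEPENDENCE

When $\tau^2$ exceeds $\lambda$, the remainder in (2) cannot be ignored, so Lemma 4 alone does not give a test. We first fit a model in which the answer is 'independent', and then test its fit on fresh data. The remainders of the fitted and true models nearly cancel. This two-stage design is familiar from distribution testing (Acharya et al., 2015).

**Theorem 1.** *Under Assumption 1, for all $k\ge2$ and $\tau,\lambda\in(0,1/2]$,*
$$N_{\rm ind}\asymp N_0+\frac k{\lambda^2}\Big(\frac{\tau^2}{\log k}+\tau^4\Big).$$

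*Proof.* Take two independent samples of size $n$. Using the first, look for a tuple $(\tilde\rho',a',b',K')$ such that:

- it lies within the distances (3) of the estimates;
- $\|a'\|^2,\|b'\|^2,\|K'\|\le\tau$;
- $\sup_x|r'(x)|\le\lambda/8$.

These tuples form a compact set. If it is empty, do not declare independence. Otherwise take its lexicographically first element and put $w_i=a_i'b_i'$. Estimate $T=\max(T_+(w),T_-(w))$ from the second sample by Lemma 4, and declare independence if the estimate $\hat T$ is at most $5\lambda/16$.

Note that $T=\sup_x|\sum_ix_i(a_ib_i-w_i)|$. By (2), (4) and Lemmas 2 and 4, with probability at least $0.94$ the bounds (3) hold and, if a tuple was selected,
$$\Big|\hat T-\sup_x|r(x)-r'(x)|\Big|\le C\Big(\frac1{\sqrt n}+\tau^2\sqrt{\frac kn}+\tau\sqrt{\frac k{n\log k}}\Big).$$
This is less than $\lambda/16$ when $n$ is a large multiple of the claimed rate.

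If $\rho^{\max}\le\lambda/8$, the true tuple qualifies, so a tuple is selected, and $\sup|r-r'|\le\lambda/4$. If $\rho^{\max}\ge\lambda$, then $\sup|r|\ge\lambda/2$, so any selected tuple has $\sup|r-r'|\ge3\lambda/8$. The test is correct in both cases.

Proposition 2 gives the lower bound except for the term $k\tau^4/\lambda^2$. That term comes from a weak hidden correlation among the conditioning variables, and is proved in Supplement D. ∎

## 6 DETECTING DEPENDENCE

The preceding test works because any two models with small $\rho^{\max}$ have nearly the same function $r$. Models with the same $\rho^{\min}$ need not be close in this sense. We now show that the minimum of $r$ can encode a maximum cut.

Take a multigraph with $p$ vertices and $q$ edges $e=(i_e,j_e)$, where $p+2q\le k$. Let $d_i$ be the degrees, with loops counted twice. For a set $H$ of edges, let $\operatorname{mc}(H)$ be the largest number of edges of $H$ that cross a bipartition of the vertices.

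Use one conditioning variable for each vertex $i$, and one for each pair $(e,s)$ with $s=\pm1$. For $\gamma\in[0,1]$, put $\tilde\rho=200\lambda\gamma$ and $\varepsilon=800\lambda/\omega^2$, and define
$$\alpha_i=\sqrt{\frac{d_i}{2q}},\qquad \alpha_{es}=-\frac{\varepsilon\omega}{2\sqrt{2q}}\mathbf 1\{e\notin H\},\qquad \beta_{es}=\frac1{\sqrt{2q}},$$
$$B_{i,es}=B_{es,i}=\frac{\varepsilon s}{2\sqrt{d_i}}\big(\mathbf 1\{i=i_e\}-\mathbf 1\{i=j_e\}\big).$$
All other entries, including those of isolated vertices, are zero. Take $\Gamma=(I+B)^{-1}$, and take $u,v_X,v_Y$ as in Section 3.1.

**Lemma 6.** *There is a universal $c_0>0$ such that, for $\lambda\le c_0\tau^2$, this model is standard and*
$$\frac{\operatorname{mc}(H)}q\ge\gamma+0.01\ \Rightarrow\ \rho^{\min}=0,\qquad \frac{\operatorname{mc}(H)}q\le\gamma-0.01\ \Rightarrow\ \rho^{\min}\ge\lambda.$$

*Proof.* Choose $c_0$ so that $\varepsilon\le1/4000$, which also gives $\tilde\rho\le1/2$. For $z$ supported on the vertices,
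$$\|Bz\|^2=\frac{\varepsilon^2}2\sum_e\Big(\frac{z_{i_e}}{\sqrt{d_{i_e}}}-\frac{z_{j_e}}{\sqrt{d_{j_e}}}\Big)^2\le\varepsilon^2\|z\|^2.$$
Since $B$ consists of this block and its transpose, $\|B\|\le\varepsilon$. Also $\|\alpha\|\le2$ and $\|\beta\|=1$, so the model is standard. Expression (5) becomes
$$\tilde\rho-\frac{200\lambda}q\sum_{e,s}y_{es}\Big(s(y_{i_e}-y_{j_e})-\mathbf 1\{e\notin H\}\Big)-E(y),$$
with $|E(y)|\le5\omega^3\varepsilon^2=4000\lambda\omega\varepsilon\le\lambda$.

Maximize the sum over the $y_{es}$ first. An edge outside $H$ contributes zero, because $|y_{i_e}-y_{j_e}|\le1$. An edge in $H$ contributes $|y_{i_e}-y_{j_e}|$. The result is convex in the vertex coordinates, so its maximum is attained in $\{0,1\}^p$ and equals $\operatorname{mc}(H)$. Thus
$$\Big|\min_xr(x)-200\lambda\Big(\gamma-\frac{\operatorname{mc}(H)}q\Big)\Big|\le\lambda.$$
In the first case $\min r<0\le r(0)$, so $r$ vanishes somewhere. In the second case $\min r\ge\lambda$. ∎

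The set $H$ enters only through a part of $\alpha$ whose norm is at most $C\lambda/\tau$. This allows us to hide the cut in the sampling noise. The second moment calculation below is of the kind used for planted partitions (Mossel et al., 2015).

**Theorem 2.** *Under Assumption 1, for all $k\ge2$ and $\tau,\lambda\in(0,1/2]$,*
$$N_{\rm dep}\asymp\begin{cases}N_0+\dfrac{k\tau^2}{\lambda^2\log k}&\text{if }\lambda\ge16\tau^2,\\[3mm] N_0+\dfrac{k\tau^2}{\lambda^2}&\text{if }\lambda\le c_0\tau^2.\end{cases}$$
*For $c_0\tau^2<\lambda<16\tau^2$, it lies between these two rates, up to constants.*

*Proof.* Propositions 1 and 2 place $N_{\rm dep}$ between the two rates for all parameters. Two bounds remain.

*Upper bound for $\lambda\ge16\tau^2$.* By (2), the range of $r$ is an interval whose endpoints are within $\lambda/8$ of $\tilde\rho-T_+(0)$ and $\tilde\rho+T_-(0)$. Put
$$S=\max\big(\tilde\rho-T_+(0),\,-\tilde\rho-T_-(0)\big).\tag{6}$$
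Then $\rho^{\min}=0$ implies $S\le\lambda/8$, while $\rho^{\min}\ge\lambda$ implies $S\ge3\lambda/8$. At a large multiple of the stated sample size, Lemmas 2 and 4 estimate $S$ with error below $\lambda/8$, with probability at least $0.94$.

*Lower bound for $\lambda\le c_0\tau^2$.* We may assume that $k$ exceeds a large constant, since otherwise the rate is $O(N_0)$. Put $p=\lfloor k/201\rfloor$, $q=100p$ and $\gamma=0.4$. Draw all endpoints $i_e,j_e$ independently and uniformly. Consider two priors on $H$.

1. Draw uniform signs $\sigma_1,\dots,\sigma_p$, and let $H=\{e:\sigma_{i_e}\ne\sigma_{j_e}\}$. Then $\operatorname{mc}(H)=|H|\ge0.45q$ with probability tending to one as $p\to\infty$.
2. Put each edge in $H$ independently with probability $1/2$. The number of edges of $H$ crossing a fixed bipartition is binomial, with success probability at most $1/4$. By Hoeffding's inequality, $\mathbb P(\operatorname{mc}(H)\ge q/3)\le2^pe^{-q/72}\to0$.

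By Lemma 6, these priors concentrate on $\rho^{\min}=0$ and on $\rho^{\min}\ge\lambda$, respectively.

Let $n\ge k$ and reveal the multigraph, which has the same law under both priors. By Lemma 5 it suffices to consider an observation of $\mathcal N(\alpha,(c/n)I)$. Averaging the two coordinates of each edge and applying an affine map gives the sufficient statistics
$$\zeta_e\sim\mathcal N(\theta_e,L^2),\qquad \theta_e=1-2\cdot\mathbf 1\{e\in H\},\qquad L^2\asymp\frac q{n\varepsilon^2\omega^2}\asymp\frac{k\tau^2}{n\lambda^2}.$$
The likelihood ratio of the first mixture to the second is
$$\mathbb E_\sigma\prod_e\big(1+\sigma_{i_e}\sigma_{j_e}\tanh(\zeta_e/L^2)\big).$$
Under the second mixture, the variables $\tanh(\zeta_e/L^2)$ are independent of each other and of the graph. They have mean zero and variance $h\le(1+L^2)/L^4$. Let $\sigma'$ be an independent copy of $\sigma$. Averaging also over the endpoints and using (1), we obtain, for $h<1/200$,
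$$1+\chi^2=\mathbb E_{\sigma,\sigma'}\Big(1+h\big(\sigma^\top\sigma'/p\big)^2\Big)^q\le(1-200h)^{-1/2}.$$
If $n\le ck\tau^2/\lambda^2$ with $c$ small, then $L$ is large and $\chi^2\le1/4$. The laws of the samples are then within total variation distance $1/4+0.02$, so no test exists. If the range $k\le n\le ck\tau^2/\lambda^2$ is empty, the claimed rate is $O(N_0)$. ∎

**Remark 1.** Take $\lambda=k^{-1/2}$ with $k$ large, and increase $\tau$ by a constant factor, from $\sqrt\lambda/4$ to $\sqrt{\lambda/c_0}$. Then $N_{\rm dep}$ rises from order $k^{3/2}/\log k$ to order $k^{3/2}$, while $N_{\rm ind}$ stays of order $k^{3/2}/\log k$.

The same construction locates a computational transition. Reductions from maximum cut to problems about interval matrices go back to Poljak and Rohn (1993). We use the theorem of Håstad (2001) that approximating the maximum cut value within any fixed ratio above $16/17$ is NP-hard.

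**Corollary 1.** *Fix rational $\tau,\lambda\in(0,1/2]$. Given rational $(\tilde\Sigma,u)$ satisfying Assumption 1, one can distinguish $\rho^{\min}=0$ from $\rho^{\min}\ge\lambda$ in polynomial time if $\lambda\ge16\tau^2$. The problem is NP-hard if $\lambda\le c_0\tau^2$.*

*Proof.* In the first case, compare (6) with $\lambda/4$.

In the second case, apply Lemma 6 to a graph without loops or isolated vertices, with $H$ its whole edge set. Multiply the vertex variables by $\sqrt{d_i/(2q)}$ and the edge variables by $1/\sqrt{2q}$, and rescale $u$ accordingly. This makes $\alpha,\beta,\Gamma^{-1}$ and $u$ rational, and it preserves $\rho^{\min}$ and Assumption 1.

Run a distinguishing algorithm for $\gamma=0,0.001,\dots,1$, and let $\gamma^*$ be the largest value for which it reports $\rho^{\min}=0$. Then
$$\operatorname{mc}(H)/q-0.021\le\gamma^*-0.01\le\operatorname{mc}(H)/q.$$
Since $\operatorname{mc}(H)\ge q/2$, this approximates the maximum cut within ratio $0.958>16/17$. ∎

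## 7 CONCLUSION

For Gaussian data with noise level at most $1/2$, the sample size of the correction of Blom et al. can be reduced by a factor of order $\log k$ at most, and there are parameters for which this factor is attained. For detecting dependence, the gain disappears once the noise level exceeds a constant multiple of $\sqrt\lambda$, and the problem becomes NP-hard there.

We locate this transition only up to a constant factor. Our lower bounds concern a single test in which the error variances may differ. They leave open what can be gained from equal variances, from sparsity, or from strong faithfulness of the entire graph. We also do not know whether the rate in Theorem 1 can always be attained in polynomial time.

## References

Acharya, J., Daskalakis, C. and Kamath, G. (2015). Optimal testing for properties of distributions. *NeurIPS*.

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

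Bekker, P., Kapteyn, A. and Wansbeek, T. (1987). Consistent sets of estimates for regressions with correlated or uncorrelated measurement errors in arbitrary subsets of all variables. *Econometrica* 55, 1223–1230.

Blom, T., Klimovskaia, A., Magliacane, S. and Mooij, J. M. (2018). An upper bound for random measurement error in causal discovery. arXiv:1810.07973.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM* 48.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

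Klepper, S. and Leamer, E. E. (1984). Consistent sets of estimates for regressions with errors in all variables. *Econometrica* 52, 163–184.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields* 162.

Poljak, S. and Rohn, J. (1993). Checking robust nonsingularity is NP-hard. *Mathematics of Control, Signals, and Systems* 6.

Sajadi, M. (2026). Marginal independence and sensitivity-adjusted residual-covariance testing under additive measurement error. arXiv:2611.37736.

Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.

# SUPPLEMENT

We write $\mathcal F$ for the Fourier transform, normalized as a characteristic function. Fix an even Schwartz function $\kappa$ such that $\mathcal F\kappa$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Cauchy–Schwarz and Plancherel give
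$$\int|f|\le C\big(\|\mathcal Ff\|_2+\|(\mathcal Ff)'\|_2\big),\qquad \int(1+|z|)|f(z)|\,dz\le C\big(\|\mathcal Ff\|_2+\|(\mathcal Ff)''\|_2\big).\tag{7}$$

## A Proofs for Section 3

**Lemma 2.** For $n\ge d$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). Hence $\hat\Sigma$ lies between $(1\pm C\sqrt{k/n})\tilde\Sigma$. This gives the bound for $\hat K$, and shows that $\hat v_X/v_X$ and $\hat v_Y/v_Y$ are $1+O(\sqrt{k/n})$.

Given the design $\mathbf Z$, we have $\hat\alpha\sim\mathcal N(\alpha,v_X(\mathbf Z^\top\mathbf Z)^{-1})$. The residual cross-product matrix is independent of $(\mathbf Z,\hat\alpha,\hat\beta)$ and is Wishart with $n-k$ degrees of freedom and scale $V$ (Anderson, 2003). The second fact gives the bound for $\hat\rho$. The first gives the bound for $\hat a$, because
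$$G:=U^{1/2}(\mathbf Z^\top\mathbf Z)^{-1}U^{1/2}\preceq\frac{3\tau}{2n}I.$$
The case of $\hat b$ is the same. Large constants make the total failure probability at most $0.01$. ∎

**Second claim of Proposition 1.** The stated range of $n$ is nonempty only for large $k$. Take the standard model with $\Gamma=I$, $\alpha=0$, $\beta_i=k^{-1/2}$ and $\tilde\rho\in\{0,\lambda\}$. Then $r\equiv\tilde\rho$, so $\rho^{\max}=0$ or $\rho^{\min}\ge\lambda$, respectively.

The direction of $\hat a$ is uniform, so $k^{-1/2}\sum_i(\hat a_i)_\pm/\|\hat a\|$ tends in probability to $1/\sqrt{2\pi}>1/3$. Together with the facts above, this shows that with probability at least $0.9$,
$$k^{-1/2}\sum_i(\hat a_i)_\pm\ge\frac{\|\hat a\|}3,\quad \|\hat a\|\ge c\sqrt{\frac{tk}n},\quad \|\hat b-b\|\le\frac{\sqrt t}{10},\quad \|\hat K\|\le\frac{3t}2,\quad |\hat\rho|\le2\lambda.$$
Since $t\le1/40$, we get $|\hat R|\le\sqrt t\,\|\hat a\|/20$. Choose $x$ to indicate the positive coordinates of $\hat a$, and then the negative ones. By (2), the range of $\hat r$ extends at least $\sqrt t\,\|\hat a\|/6\ge c\tau\sqrt{k/n}\ge4\lambda$ on each side of $\hat\rho$. Hence $\hat\rho^{\min}=0$ and $\hat\rho^{\max}>\lambda$. ∎

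## B Proof of Lemma 4

**Making the noise isotropic.** At the cost of a constant factor, assume that there are two independent samples of size $n$. Put $\sigma^2=2\tau/n$. From the first sample compute $\hat\alpha$, the matrix $G$ of Supplement A, and the unbiased residual variance estimate $s^2$. Write $\gamma=\sqrt{v_X}/s$. With probability at least $0.99$, we have $G\preceq\sigma^2I$ and $|\gamma^2-1|\le C/\sqrt n$.

On this event, add independent $\mathcal N(0,\sigma^2I-G)$ noise to $U^{1/2}\hat\alpha/s$. Given $\mathbf Z$ and $s$, the result has law
$$\mathcal N\big(\gamma a,\ \sigma^2I+(\gamma^2-1)G\big).$$
Its Kullback–Leibler divergence from $\mathcal N(\gamma a,\sigma^2I)$ is at most $k(\gamma^2-1)^2\le Ck/n$. The total variation distance is therefore at most $0.005$ when $n/k$ is large enough. Treat $b$ in the same way with the second sample, obtaining a factor $\gamma'$.

Replacing $(a,b)$ by $(\gamma a,\gamma'b)$ changes $T_\pm(w)$ by at most $C\tau/\sqrt n$. After dividing by $\sigma$, and at a cost of $0.03$ in probability, we may thus assume that we observe independent vectors
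$$z_i\sim\mathcal N(\mu_i,I_2),\qquad \sum_i\|\mu_i\|^2\le Cn.$$
The target is $\sigma^2\sum_iF_i(\mu_i)$, where $F_i(x,y)=(xy-w_i/\sigma^2)_\pm$.

**The estimator.** Put $L^2=1+(\log k)/24$, and define $\psi$ by
$$\mathcal F\psi(\xi)=\mathcal F\kappa(\xi/L)\,e^{\xi^2/2}.$$
Let $\Phi_i=F_i*(\psi\otimes\psi)$. The estimator is $\sigma^2\sum_i\Phi_i(z_i)$.

The convolution of $\psi$ with the standard normal density is $\kappa_L(z)=L\kappa(Lz)$, which has integral one. Hence $\mathbb E\Phi_i(z_i)=\big(F_i*(\kappa_L\otimes\kappa_L)\big)(\mu_i)$. Since $|F_i(\mu+h)-F_i(\mu)|\le\|\mu\|\|h\|+\|h\|^2$, it follows that
$$|\mathbb E\Phi_i(z_i)-F_i(\mu_i)|\le C(1+\|\mu_i\|)/L.$$

By (7), $\int(1+|z|)|\psi(z)|\,dz\le Ce^{3L^2}$. Also $\|\nabla F_i(z)\|\le\|z\|$ almost everywhere, so $\|\nabla\Phi_i(z)\|\le Ce^{6L^2}(1+\|z\|)$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}\Phi_i(z_i)\le Ce^{12L^2}(1+\|\mu_i\|^2)\le C\sqrt k\,(1+\|\mu_i\|^2).$$

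The estimator therefore has bias at most $C\sigma^2(k+\sqrt{kn})/L$ and standard deviation at most $C\sigma^2k^{1/4}\sqrt{k+n}$. Both are at most $C\tau\sqrt{k/(n\log k)}$. Chebyshev's inequality, with failure probability $0.01$ for each sign, completes the proof. ∎

## C Proof of Proposition 2

**The term $N_0$.** Take $u=0$, $\Gamma=I$, $\beta=0$ and $v_X=v_Y=1$. Both problems require distinguishing $\tilde\rho=0$ from $\tilde\rho=\lambda$. For $\alpha=0$, the Kullback–Leibler divergence per observation is $-\frac12\log(1-\lambda^2)\le\lambda^2$, so $n\ge c\lambda^{-2}$ is necessary.

For $n\le k$, draw $\alpha\sim\mathcal N(0,s^2I)$. Given $\mathbf Z$ and $\mathbf Y$,
$$\mathbf X\sim\mathcal N\big(\tilde\rho\,\mathbf Y,\ s^2\mathbf Z\mathbf Z^\top+(1-\tilde\rho^2)I\big).$$
The matrix $\mathbf Z\mathbf Z^\top$ is almost surely invertible, so the total variation distance between the two cases tends to zero as $s\to\infty$. Thus $n>k$ is necessary.

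**Two distributions.** For the remaining term we may assume that $k$ is large and $\lambda/\tau$ is small, since otherwise that term is $O(N_0)$. For $d\in(0,1)$, put
$$\mu=\tfrac12(\delta_{-d}+\delta_d)-\delta_0,\qquad g=\mu*\kappa.$$
The function $g$ is even and has integral zero. Taylor's theorem gives $\int(1+z^2)|g(z)|\,dz\le Cd^2$. With $A=1+\int g_+$, define the symmetric probability measures
$$\nu_0=\frac{\frac12(\delta_{-d}+\delta_d)+g_-(z)\,dz}A,\qquad \nu_1=\frac{\delta_0+g_+(z)\,dz}A.$$
They have finite variance. Put $h_j=\int z_+\,d\nu_j$. For small $d$ we have $h_0\ge d/4$ and $h_1\le Cd^2$. Fix $d$ so that $h_1\le h_0/100$.

The transform of $\nu_0-\nu_1$ is $(\cos d\xi-1)(1-\mathcal F\kappa(\xi))/A$. It vanishes on $[-1,1]$, and it and its derivative are bounded. By (7), for $L\ge1$,
$$\mathrm{TV}\big(\nu_0*\mathcal N(0,L^2),\ \nu_1*\mathcal N(0,L^2)\big)\le Ce^{-L^2/4}.\tag{8}$$

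**The priors.** Draw $\theta_1,\dots,\theta_k$ independently from $\nu_j$. Take $u,v_X,v_Y$ as in Section 3.1, and set
$$B=0,\qquad \beta_i=k^{-1/2},\qquad \alpha_i=\frac{3\lambda}{\omega h_0}\,\theta_ik^{-1/2},\qquad \tilde\rho\in\{0,2\lambda\}.$$
By the law of large numbers, the model is standard with probability at least $0.95$. By (5), the range of $r$ is then
$$\Big[\tilde\rho-\frac{3\lambda}{h_0k}\sum_i(\theta_i)_+,\ \ \tilde\rho+\frac{3\lambda}{h_0k}\sum_i(\theta_i)_-\Big].$$
With probability at least $0.95$, both endpoints are at distance at least $2\lambda$ from $\tilde\rho$ under $\nu_0$, and at most $\lambda/16$ under $\nu_1$. For $\tilde\rho=0$ this gives $\rho^{\max}\ge\lambda$ against $\rho^{\max}\le\lambda/8$. For $\tilde\rho=2\lambda$ it gives $\rho^{\min}=0$ against $\rho^{\min}\ge\lambda$.

For $n\ge k$, Lemma 5 reduces the data to independent observations $\mathcal N(\theta_i,L^2)$ with $L^2\asymp k\tau^2/(n\lambda^2)$. By (8), the two laws of the sample are within total variation distance $Cke^{-L^2/4}+0.02$. This is below $1/2$ when $n\le ck\tau^2/(\lambda^2\log k)$. ∎

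## D The remaining lower bound in Theorem 1

We use the second moment method for low-rank covariance perturbations, as in Cai and Ma (2013). Put $\varepsilon=10\lambda/\omega^2$. We may assume that $k$ is large and $\varepsilon\le1/6$, since otherwise $k\tau^4/\lambda^2=O(N_0)$.

Let $p=\lfloor k/2\rfloor$. Take standard models with $\tilde\rho=0$ in which $\alpha$ equals $p^{-1/2}$ on the first $p$ coordinates, $\beta$ equals $p^{-1/2}$ on the next $p$, and all other entries vanish. For $\Gamma=I$, expression (5) is identically zero, so $\rho^{\max}=0$.

For the other prior, obtain $s$ and $s'$ from $\alpha$ and $\beta$ by attaching independent uniform signs to the entries. Put $J=ss'^\top+s's^\top$ and $\Gamma=I-\varepsilon J$. Then
$$B=\frac{\varepsilon J+\varepsilon^2(ss^\top+s's'^\top)}{1-\varepsilon^2},\qquad \|B\|\le2\varepsilon.$$
Let $y$ indicate the positive signs. Then $\alpha^\top D\beta=0$ and, with probability at least $0.9$,
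$$\alpha^\top DBD\beta=\frac{\varepsilon(\alpha^\top Ds)(s'^\top D\beta)}{1-\varepsilon^2}\ge\frac\varepsilon5.$$
Also $|E(y)|\le20\omega^3\varepsilon^2\le\omega^2\varepsilon/10$. By (5), $\rho^{\max}\ge\omega^2\varepsilon/10=\lambda$.

The conditional law of $(\tilde X,\tilde Y)$ given $\tilde Z$ is the same under both priors, so only $\tilde Z$ is informative. Let $(\bar s,\bar s',\bar J)$ be an independent copy of $(s,s',J)$, and put $\eta=s^\top\bar s$ and $\eta'=s'^\top\bar s'$. These are independent means of $p$ uniform signs. Gaussian integration and (1) give, for $n\le p/(4\varepsilon^2)$,
$$1+\chi^2=\mathbb E\det(I-\varepsilon^2J\bar J)^{-n/2}=\mathbb E(1-\varepsilon^2\eta\eta')^{-n}\le\mathbb E\,e^{n\varepsilon^2(\eta^2+\eta'^2)}\le\Big(1-\frac{2n\varepsilon^2}p\Big)^{-1}\le2.$$
The total variation distance is then at most $1/2$. Hence $N_{\rm ind}>p/(4\varepsilon^2)\ge ck\tau^4/\lambda^2$. ∎
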